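# Lower Bounds for Consistent $D^\ell$-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

$D^\ell$-sampling, known as $k$-means++ when $\ell=2$, is a standard way of choosing $k$ centers for Euclidean $(k,\ell)$-clustering. Yoshida and Ito showed that an exact sample from its output distribution can be maintained with $O(k^2\log n)$ expected center changes while $n$ points arrive in random order. We ask whether a better coupling can make the dependence on $k$ linear. We first show that, for every $\ell$ above an absolute constant, every algorithm that maintains this distribution needs $\Omega(k^2\log n/\log^3k)$ changes in the random-order model. The instances have dimension $O(k)$, and $n$ is at least quasipolynomial in $k$. In the proof, the sampler computes an error-correcting encoding of its own random choices. Next, for every fixed $\ell\ge1$ and $n\ge k^6$, we prove a lower bound of $\Omega(k^{2-1/(\ell+1)}\log n/\log k)$ for an adversarial order, in dimension $O(k^2)$. Thus $k$-means++ itself needs $\Omega(k^{5/3})$ changes on some streams of polynomial length. The random-order question for $\ell=2$ remains open.

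## 1 Introduction

For a multiset $X=\{x_1,\dots,x_n\}$ in $\mathbb R^d$ and $\ell\ge1$, *Euclidean $(k,\ell)$-clustering* asks for a set $Z$ of $k$ centers minimizing $\sum_i\mathrm{cost}^\ell_Z(x_i)$, where $\mathrm{cost}^\ell_Z(x):=\min_{z\in Z}\|x-z\|_2^\ell$. The $D^\ell$-sampling algorithm [1] draws its first center uniformly from $X$. It draws each further center with probability proportional to the current cost. We write $A(X)$ for the resulting set of $k$ locations, or for all locations if $X$ has fewer than $k$. On a weighted set, the sampling probabilities are also proportional to the weights, so multiplicities act as weights.

When the data change, one would like to replace few centers. Yoshida and Ito [16] proved that deleting a random point moves $A(X)$ by $O(k/n)$ in total variation distance. To count the centers that move, we use the earth mover's distance, as in the original definition of average sensitivity [14]. Let $d_{\rm EM}(Z,Z')$ be the minimum of $\mathbf E|Z\triangle Z'|$ over couplings of two random sets, and let $X^{(i)}$ be $X$ without $x_i$. Define

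$$\beta_{\rm EM}(X):=\frac1n\sum_{i=1}^n d_{\rm EM}\big(A(X),A(X^{(i)})\big).$$

The result of [16] gives $\beta_{\rm EM}(X)=O(k^2/n)$.

We say that an online algorithm *maintains $D^\ell$-sampling* if, on every input sequence and at every time $t$, its output $Z_t$ is distributed as $A(X_t)$. Here $X_t$ consists of the first $t$ points. Its *inconsistency* is $\sum_t|Z_t\triangle Z_{t-1}|$. Yoshida and Ito gave such an algorithm, for every $\ell$, with expected inconsistency $O(k^2\log n)$ in the random-order model.

One factor of $k$ in these bounds looks avoidable, because their algorithm redraws all later centers as soon as one center changes. For example, on the vertices of a large regular simplex, $A(X)$ is a uniform $k$-subset. Redrawing then replaces $\Theta(k)$ centers where one swap would do. A lower bound has to exclude every such shortcut.

### 1.1 Our contributions

All results are for sufficiently large $k$. They concern algorithms that reproduce the distribution of $D^\ell$-sampling, and they place no restriction on running time or memory.

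**Average sensitivity** There is an absolute constant $\ell_0$ such that, for every $\ell\ge\ell_0$ and every $n$ above a threshold $2^{O(\log^2k)}$, some input in $\mathbb R^{3k}$ has $\beta_{\rm EM}(X)=\Omega(k^2/(n\log^3k))$ (Section 2). The constant $\ell_0$ is large, and we have not optimized it.

**Consistent clustering in the random-order model** For $\ell\ge\ell_0$ and $n$ above a threshold of the same form, maintaining $D^\ell$-sampling requires inconsistency $\Omega(k^2\log n/\log^3k)$ (Section 3). Hence no coupling improves the bound of [16] for these exponents by more than a factor $O(\log^3k)$.

**$k$-means++ and other small exponents** For every fixed $\ell\ge1$ and $n\ge k^6$, an adversarial order in dimension $O(k^2)$ forces inconsistency $\Omega(k^{2-1/(\ell+1)}\log n/\log k)$ (Section 4). For fixed $\ell>1$, the same construction gives a weighted input with $\beta_{\rm EM}=\Omega(k^{2-1/\ell}/n)$. For $k$-means++, the two exponents are $5/3$ and $3/2$.

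### 1.2 Related work

**Consistent clustering** Lattanzi and Vassilvitskii [9] introduced the model and proved a lower bound of $\Omega(k\log(n/k))$ for constant-factor approximations. For polynomial aspect ratio, inconsistency $k\cdot\mathrm{polylog}(n)$ is achievable in adversarial order, for both $k$-median [5] and $k$-means [3]. Section 4 separates $D^\ell$-sampling polynomially from these algorithms. Pan et al. [10] update $k$-means++ under deletions, also by redrawing later centers. We know of no earlier lower bound for maintaining $D^\ell$-sampling that is superlinear in $k$. Fleming and Yoshida [6] prove sensitivity lower bounds for other problems, based on approximation guarantees rather than a prescribed distribution.

**Greedy processes and noisy computation** A random greedy maximal independent set can be maintained with $O(1)$ expected changes per update [2]. The process of Section 2 is a weighted variant in which a chosen vertex only slows its neighbors down. It is classical that greedy independent sets evaluate circuits [4]. On a fixed input, $D^\ell$-sampling approaches farthest-first traversal as $\ell\to\infty$ (see [8]), but for constant $\ell$ our gates fail at a constant rate. We handle this with von Neumann's bundles of wires [15], expander-based restoration as in Pippenger [11], and the random choice of thresholds from Rabin's agreement protocol [12].

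## 2 Average sensitivity for large exponents

This section constructs inputs on which the bound $O(k^2/n)$ is nearly attained. Given a distribution $\mu$ on a finite set $V$, call a multiset of $n$ points of $V$ *balanced* if each $v$ occurs between $\frac34n\mu(v)$ and $\frac32n\mu(v)$ times.

**Theorem 2.1.** *There is an absolute constant $\ell_0$ with the following property. For every sufficiently large $k$, there are a set $V\subset\mathbb R^{3k}$ of at most $3k$ points and a distribution $\mu$ on $V$ such that $n_0:=k/\min_v\mu(v)=2^{O(\log^2k)}$, and*

$$\beta_{\rm EM}(X)=\Omega\left(\frac{k^2}{n\log^3k}\right)$$

*for every $\ell\ge\ell_0$ and every balanced $X$ of size $n\ge n_0$.*

The sampler will first make $m=\Theta(k/\log^3k)$ binary choices, and its output will be close to a codeword that records most of them. Deleting a suitable point biases one choice. Since distinct codewords are far apart, every coupling must pay for this bias with $\Omega(k)$ centers.

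Section 2.1 collects the tools, and Section 2.2 simulates noisy gates. Sections 2.3 and 2.4 build and analyze the encoder. Section 2.5 completes the proof.

### 2.1 Preliminaries

If $|f(Z)-f(Z')|\le|Z\triangle Z'|$ for all sets $Z,Z'$, then any two random sets satisfy

$$d_{\rm EM}(Z,Z')\ge|\mathbf Ef(Z)-\mathbf Ef(Z')|.\tag{1}$$

We use the following codes.

**Theorem 2.2** ([13]). *There is a constant $\gamma\in(0,1]$ such that, for every $m$ in a geometric progression of ratio two, there is a code $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{m'}$ with $m'=O(m)$ and minimum distance at least $\gamma m'$. It is computed by a circuit of fan-in two, size $O(m)$, and depth $O(\log m)$.*

Fix $\eta:=\gamma/100$. There is a constant $D$ such that, for every $s$, some $D$-regular multigraph $H_s$ on $[s]$, with loops allowed, has all nontrivial normalized eigenvalues at most $\sqrt\eta/5$ in absolute value (see [7]).

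Let $y\in\{0,1\}^s$ have mean $p$. The averages of $y$ over the neighborhoods in $H_s$ have mean squared deviation at most $\eta/100$ from $p$. By Markov's inequality,

$$\text{at most }\eta s/2\text{ of these averages differ from }p\text{ by }1/6\text{ or more.}\tag{2}$$

### 2.2 $D^\ell$-sampling as a noisy circuit

Let $G$ be a graph on $V$ with degrees at most $\Delta$, where $\Delta\ge2$. Let $M_G$ be its adjacency matrix. The matrix $(I+M_G/\Delta)/2$ is positive semidefinite, so it is the Gram matrix of points in $\mathbb R^{|V|}$. We identify these points with $V$.

Adjacent vertices have squared distance $1-1/\Delta$, and all other pairs have distance one. Thus an unchosen vertex has cost

$$\rho:=(1-1/\Delta)^{\ell/2}$$

if one of its neighbors has been chosen, and cost one otherwise.

Given weights $w$, assign to each vertex $v$ two independent exponential clocks. The *main clock* $M_v$ has rate $(1-\rho)w(v)$, and the *leak clock* $L_v$ has rate $\rho w(v)$. An unchosen vertex is chosen when its leak clock rings, or when its main clock rings while no neighbor has been chosen. By memorylessness, the first $k$ chosen vertices are distributed as the output of $D^\ell$-sampling. We denote this set by $Z$.

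In our graphs, each vertex $v$ has a *layer* $j(v)\ge0$ and is of one of two types:

- A *coin vertex* is paired with a partner coin vertex in the same layer.
- A *NOR vertex* has a set of inputs, each lying one or two layers earlier.

The edges join partners to each other and NOR vertices to their inputs.

Let $\lambda\ge2$ be a constant to be fixed later. Weights are *admissible* if, after a common rescaling, $w(v)\lambda^{j(v)}\in[1/2,2]$ for all $v$. We use this scaling until Section 2.5.

Put $\tau_j:=\lambda^{j+1/2}$. The *value* of a vertex $v$ in layer $j$ is 1 if it is chosen by time $\tau_j$, and 0 otherwise. Here the process is allowed to continue past its $k$-th choice. We call $v$ *regular* if $\tau_{j-1}<M_v\le\tau_j$ and $L_v>\tau_{j+2}$.

**Lemma 2.3.** *Suppose that the weights are admissible and $\rho\le\lambda^{-3}$.*

1. *Vertices are irregular independently, each with probability at most $8\lambda^{-1/2}$.*
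2. *If a NOR vertex and all its neighbors are regular, its value is the NOR of the values of its inputs.*
3. *If partners $a,a'$ and all their neighbors are regular, the value of $a$ is $\mathbf 1[M_a<M_{a'}]$.*

*Proof.* For $v$ in layer $j$, we have

$$\Pr[M_v\le\tau_{j-1}]\le2\lambda^{-1/2},\qquad \Pr[M_v>\tau_j]\le e^{-\sqrt\lambda/4}\le4\lambda^{-1/2},$$

and $\Pr[L_v\le\tau_{j+2}]\le2\rho\lambda^{5/2}\le2\lambda^{-1/2}$. This proves the first claim.

A regular vertex in layer $i$ is chosen either by its main clock during $(\tau_{i-1},\tau_i]$, or after $\tau_{i+2}$. Suppose that $v$ and its neighbors are regular. At time $M_v$, no neighbor in a later layer has been chosen, and an input has been chosen exactly when its value is 1. This gives the second claim. For a coin pair, the first main clock to ring chooses its vertex and blocks the other main clock. ∎

### 2.3 The encoder

Any Boolean function of at most $3D$ vertices in layer $3i$ can be computed by $O(1)$ new NOR vertices. In layer $3i+1$, negate the inputs. In layer $3i+2$, take the NOR of the literals of each clause of a CNF for the function. In layer $3i+3$, take the NOR of these clause vertices.

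We call this collection a *gate*. It is *sound* if its vertices and all their neighbors are regular. By Lemma 2.3, a sound gate computes its function.

A *bundle* is a list of vertices in one layer. It is *clean with value $b$* if at most an $\eta$ fraction of its vertices have a value other than $b$.

An *operation* takes up to three bundles of the same size $s$ in the same layer, a Boolean function $g$, and a threshold $\theta\in\{1/3,1/2,2/3\}$. The default threshold is $1/2$. Let $y_i$ be $g$ applied to the values of the $i$-th vertices of the bundles. For each $i\in[s]$, one gate tests whether the average of $y$ over the neighbors of $i$ in $H_s$ exceeds $\theta$. The outputs of the gates form a new bundle. A *copy* is an operation in which $g$ is the identity, and a *doubling* is a copy with two gates for each $i$.

An operation *succeeds* if at most an $\eta/2$ fraction of its gates are unsound. By (2), if it succeeds and the mean $p$ of $y$ satisfies $|p-\theta|\ge1/6$, then its output is clean with value $\mathbf 1[p>\theta]$. Since $3\eta\le1/6$, successful operations have the following properties.

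- **(a)** If all inputs are clean, the output is clean with the value prescribed by $g$.
- **(b)** If an arbitrary bundle is copied with thresholds $1/3$ and $2/3$, at least one of the two copies is clean.
- **(c)** Let $g$ use a control bundle to select between bundles $U$ and $U'$. If the control is clean and selects a clean bundle, the output is clean. If $U$ and $U'$ are clean with the same value, the output is clean with that value, whatever the control is.

Let $B$ be the least power of two that is at least $\log_2k$. A *generator* consists of a coin pair $a,a'$ followed by doublings that turn the bundle $(a)$ into a bundle of size $B$. It is *sound* if the pair and its neighbors are regular and all its doublings succeed. In that case its output is clean with value $\mathbf 1[M_a<M_{a'}]$.

The graph has four stages.

1. **Choose.** Start $m$ generators in layer 0, with coin pairs $a_i,a_i'$. Put $\xi_i:=\mathbf 1[M_{a_i}<M_{a_i'}]$.

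2. **Settle.** Pass each of the $m$ bundles through $R=\Theta(\log k)$ rounds. A round first copies its input with thresholds $1/3$ and $2/3$, producing $U,U'$ in some layer $j$. A new generator starts in layer $j+3$. The bundles $U,U'$ are copied forward until the output of the generator is ready, and that output then selects between them.

3. **Encode.** Evaluate $\mathrm{Enc}$ on the bundles, and also compute the negation of every code bit. This gives $2m'$ bundles. We insert trees of copies between the levels of the circuit, so that the operations are synchronized and each bundle feeds at most two of them. There are $O(\log^2m)$ steps with $O(m)$ operations each.

4. **Enlarge.** Double each of the $2m'$ bundles until it has size $s^*$. To each of its vertices, attach $F$ new NOR vertices in the next layer, each having that vertex as its only input. Call these vertices *leaves*.

The second stage is needed because a generator fails with constant probability, and a single unclean input could spoil the whole encoding.

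We now fix the sizes. The first three stages use $O(m\log^3k)$ vertices, and the last stage has $O(m's^*)$ non-leaves. These implicit constants do not depend on $F$.

Take $m=\Theta(k/\log^3k)$ with a small enough constant, and take a large enough integer constant $F_0\ge2/\eta$. Let $s^*$ be the largest power of two with $m's^*F_0\le(1+5\eta)k$. For large $k$ we have $s^*\ge B$. Put $F:=\lceil(1+5\eta)k/(m's^*)\rceil\le2F_0$ and $Q:=m's^*F$. Then there are $2Q$ leaves, at most $\eta k$ non-leaves, and

$$(1+5\eta)k\le Q\le(1+6\eta)k.\tag{3}$$

In particular, $|V|\le3k$. The graph has $O(\log^2k)$ layers, and its degrees are bounded by an absolute constant $\Delta$.

It remains to choose $\lambda$. Regard the leaves as one further operation, with each leaf as a gate. There is an absolute constant $c$ such that the success of an operation with $s$ gates depends on at most $cs$ vertices, each of which affects at most $c$ gates. Failure therefore requires at least $r:=\lceil\eta s/(2c)\rceil$ irregular vertices. Its probability is at most

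$$\binom{cs}{r}(8\lambda^{-1/2})^r\le\left(\frac{16ec^2}{\eta\sqrt\lambda}\right)^r.$$

Let $\zeta:=10^{-4}$. Choose the constant $\lambda$ so large that this bound is at most $\zeta^s$ for every $s$, and that a coin pair and its neighbors are all regular with probability at least $1-\zeta$. A generator is then unsound with probability at most $2\zeta$. Finally, set $\ell_0:=6\Delta\ln\lambda$, so that $\rho\le\lambda^{-3}$ for all $\ell\ge\ell_0$.

### 2.4 Reading the choices from the output

For $b\in\{0,1\}^m$, let $\Lambda(b)$ be the set of leaves that have value 1 in an error-free evaluation of the last two stages on $b$. Since every code bit appears together with its negation,

$$|\Lambda(b)|=Q,\qquad|\Lambda(b)\triangle\Lambda(b')|\ge2\gamma Q\quad\text{for }b\ne b'.\tag{4}$$

**Lemma 2.4.** *Let $\ell\ge\ell_0$ and let the weights be admissible. With probability $1-O(1/k)$, there is $b\in\{0,1\}^m$ such that $|Z\triangle\Lambda(b)|\le14\eta Q$, and $b_i=\xi_i$ whenever the $i$-th generator of the first stage is sound.*

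*Proof.* There are at most $k$ operations. Hence all operations with at least $B$ gates succeed, except with probability $k\zeta^B=O(1/k)$. Call this event $\mathcal E$.

Fix one of the $m$ bundles, and consider a round of the second stage. Let $U,U'$ lie in layer $j$, and let $a,a'$ be the coin pair of the round. Define the *target* to be $U$ if $U$ is clean, and $U'$ otherwise. The target is determined by the history of the clocks up to time $\tau_j$.

Call the round *lucky* if $M_a$ or $M_{a'}$ lies outside $(\tau_{j+2},\tau_{j+3}]$, or if $\mathbf 1[M_a<M_{a'}]$ is the control value that selects the target. Condition on the history up to time $\tau_j$. If one of these two clocks has already rung, the round is lucky. Otherwise, by memorylessness, each of their two orders has probability at least $1/5$, because their rates differ by a factor of at most four.

Whether the round is lucky is determined by time $\tau_{j+3}$, which precedes the next round. Thus the number of lucky rounds stochastically dominates $\mathrm{Bin}(R,1/5)$.

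The soundness of the generators in different rounds depends on disjoint sets of clocks. Hence the number of unsound ones is dominated by $\mathrm{Bin}(R,2\zeta)$. Take the constant in $R=\Theta(\log k)$ large enough. By Chernoff bounds, except with probability $k^{-2}$, more than $R/10$ rounds are lucky and fewer than $R/10$ generators are unsound. So with probability $1-O(1/k)$, the event $\mathcal E$ holds and each of the $m$ bundles has a lucky round with a sound generator. Assume this from now on.

In such a round the coin pair is regular, so the control selects the target. The target is clean by (b), and it stays clean under copying. The output of the round is therefore clean by (c). By (a) and (c), a bundle that is clean keeps its value through all later rounds.

Consequently, the second stage ends with $m$ clean bundles. Let $b$ be their values. If the $i$-th initial generator is sound, its bundle was clean from the start, and $b_i=\xi_i$.

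By (a), the $2m'$ enlarged bundles are clean with the correct values. At most $2\eta Q$ leaves have a wrong input, and at most $\eta Q$ leaves are unsound. So the set of leaves chosen by the deadline of the last layer differs from $\Lambda(b)$ in at most $3\eta Q$ elements.

By (3), this set has size at least $(1-3\eta)Q\ge k$. Hence all of $Z$ is chosen by that deadline, and

$$|Z\setminus\Lambda(b)|\le3\eta Q+\eta k\le4\eta Q.$$

Finally, $|Z\triangle\Lambda(b)|=Q-k+2|Z\setminus\Lambda(b)|\le14\eta Q$. ∎

### 2.5 Proof of Theorem 2.1

Let $\mu(v)$ be proportional to $\lambda^{-j(v)}$. Then $n_0=2^{O(\log^2k)}$. For $i\in[m]$, let $f_i(Z)$ be the truncation to $[0,1]$ of

$$\frac1{\gamma Q}\left(\min_{b:\,b_i=0}|Z\triangle\Lambda(b)|-14\eta Q\right).$$

The function $\gamma Qf_i$ satisfies the hypothesis of (1). By (4), we have $f_i(Z)=b_i$ whenever $|Z\triangle\Lambda(b)|\le14\eta Q$. For large $k$ and all admissible weights, Lemma 2.4 therefore gives

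$$\Pr[f_i(Z)\ne\xi_i]\le2\zeta+O(1/k)\le3\zeta.\tag{5}$$

One deletion changes the weights only slightly, so we need to turn (5) into a bound on a derivative. Vary $u:=w(a_i)$ while keeping the other weights fixed. Differentiating the joint density of the two clocks of $a_i$ shows that every bounded function $\phi$ of the clocks satisfies

$$u\frac{d}{du}\mathbf E\phi=\mathbf E[\phi\sigma],\qquad\text{where }\sigma:=2-(1-\rho)uM_{a_i}-\rho uL_{a_i}.$$

Here $\mathbf E\sigma^2=2$. Both $f_i(Z)$ and $\xi_i$ are functions of the clocks that do not otherwise depend on $u$.

With $u':=w(a_i')$, we have $\mathbf E\xi_i=u/(u+u')$. Hence $\mathbf E[\xi_i\sigma]=uu'/(u+u')^2\ge4/25$ at admissible weights. By (5) and the Cauchy–Schwarz inequality,

$$u\frac{d}{du}\mathbf Ef_i(Z)\ge\frac4{25}-\sqrt{6\zeta}\ge\frac18.\tag{6}$$

This inequality is unaffected by a common rescaling of the weights.

Now let $w$ be the multiplicities of a balanced $X$ of size $n\ge n_0$. Since $n\mu(a_i)\ge k\ge4$, the weights remain admissible while $u$ ranges over $[w(a_i)-1,w(a_i)]$. Integrating (6) and applying (1), we find that deleting one copy of $a_i$ moves the output by at least $\gamma Q/(8w(a_i))$ in earth mover's distance. Summing over the $w(a_i)$ copies and over $i\in[m]$ gives

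$$\beta_{\rm EM}(X)\ge\frac{\gamma Qm}{8n}=\Omega\left(\frac{k^2}{n\log^3k}\right).\qquad∎$$

## 3 Consistent clustering in the random-order model

Theorem 2.1 holds for every balanced input, so it also applies to typical prefixes of a random order. Let $\ell_0$ and $n_0$ be as in that theorem.

**Theorem 3.1.** *Let $\ell\ge\ell_0$, let $k$ be sufficiently large, and let $n\ge n_0^2$. There is a multiset of $n$ points in $\mathbb R^{3k}$ on which every algorithm that maintains $D^\ell$-sampling has expected inconsistency $\Omega(k^2\log n/\log^3k)$ in the random-order model.*

*Proof.* Take $\lfloor n\mu(v)\rfloor$ or $\lceil n\mu(v)\rceil$ copies of each $v\in V$, with $n$ points in total. Fix $t$ with $\sqrt n\le t\le n$. Then $t\mu(v)\ge k$ for all $v$. By the Chernoff bound for sampling without replacement, $X_t$ is balanced with probability at least $1-O(k)e^{-\Omega(k)}\ge1/2$.

For each fixed order, $(Z_{t-1},Z_t)$ is a coupling of $A(X_{t-1})$ and $A(X_t)$. Given the multiset $X_t$, its last point is uniform among its $t$ elements. Therefore

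$$\mathbf E|Z_t\triangle Z_{t-1}|\ge\mathbf E\,\beta_{\rm EM}(X_t)=\Omega\left(\frac{k^2}{t\log^3k}\right).$$

Summing over $t$ proves the claim. ∎

The proof remains valid if the algorithm knows the entire sequence in advance.

## 4 $k$-means++ and other small exponents

For small $\ell$, the gates of Section 2 are too noisy for our analysis, and we use a different construction. In this section, implicit constants and the meaning of "sufficiently large" may depend on $\ell$.

**Theorem 4.1.** *Fix $\ell\ge1$. For sufficiently large $k$ and every $n\ge k^6$, there is a sequence of $n$ unweighted points in $\mathbb R^{O(k^2)}$ on which every algorithm that maintains $D^\ell$-sampling has expected inconsistency*

$$\Omega\left(k^{2-\frac1{\ell+1}}\cdot\frac{\log n}{\log k}\right).$$

*The ratio between the largest and smallest nonzero distances is $O(k^{1/(\ell+1)})$.*

**Theorem 4.2.** *Fix $\ell>1$. For sufficiently large $k$, there is a weighted set of $n=\Theta(k^2)$ points in $\mathbb R^{O(k^2)}$ with $\beta_{\rm EM}=\Omega(k^{2-1/\ell}/n)$. Here a deletion removes a point together with all its weight.*

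Both results exploit a difference between two scales. Placing a heavy point at distance $\delta$ from a lighter one reduces the chance of choosing the lighter one to $O(\delta^\ell)$. It also moves a center by $\delta$, which can change the costs of many other points by $\Theta(\delta)$. The effect can thus be repeated about $\delta^{-\ell}$ times before the suppressed points interfere.

### 4.1 Switches

Let $e$ and all the vectors $a_i,b_i,c_j$ below be orthonormal. The *height* of a point is its coordinate along $e$. For $\delta\in(0,1)$ and an integer constant $K$, we use the following points.

- There are $k^2$ *readers* $3a_i$, each of weight one.
- There are $k^2$ *reference points* $3b_i-10e$, each of weight one, and one further reference point of weight $k^4$.
- *Switch $j$*, of height $h_j\in[1,2-\delta]$, consists of a *trigger* $c_j+h_je$ of weight $Kk$ and a *cap* $c_j+(h_j+\delta)e$ of weight $k^4$.

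We call the points of weight $k^4$ *heavy*. All distances lie in $[\sqrt2,13]$, except that each trigger is at distance $\delta$ from its cap. Let $Y(Z)$ be the number of readers in $Z$. This function satisfies the hypothesis of (1).

**Lemma 4.3.** *There are positive constants $K,\epsilon_0,c,C$, depending only on $\ell$, such that the following holds for sufficiently large $k$. Let $W$ be an instance with $m\le k/3$ switches, where $m\delta^\ell\le\sqrt k$. Suppose that $q$ switches have height $h$, where $2\le q\le\epsilon_0\delta^{-\ell}$, and that all others have height at least $h+\delta$. Obtain $W'$ by removing the cap of one switch of height $h$. Then*

$$\mathbf EY(A(W))-\mathbf EY(A(W'))\ge ck\delta-C(1+m\delta^\ell).$$

*Proof.* Implicit constants in this proof do not depend on $K$. Consider either instance.

The non-heavy points have total weight $O(Kk^2)$, and the heavy points are at mutual distance at least $\sqrt2$. Hence, with probability $1-O(K/k)$, all heavy points are chosen before any other point. We condition on this event, which changes $\mathbf EY$ by $O(K)$. The number $T$ of remaining steps is $k-m-1$ for $W$ and $k-m$ for $W'$. In both cases $T\ge k/2$.

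At one of these steps, let $H$ be the least height of a chosen trigger or cap. Since $q\ge2$, a cap of height $h+\delta$ has been chosen. Thus $H\in\{h,h+\delta\}$, and $H=h$ exactly when a trigger of height $h$ has been chosen.

Every unchosen reader has cost $(10+H^2)^{\ell/2}$, and every unchosen reference point has cost $18^{\ell/2}$. Each of these two groups has between $k^2-k$ and $k^2$ unchosen points.

A trigger with a cap has weighted cost at most $Kk\delta^\ell$. The trigger without a cap has weighted cost $\Theta(Kk)$ until it is chosen. For large $k$, the total weighted cost is therefore $\Theta(k^2)$, and the step chooses a reader with probability

$$\pi(H)+O\left(\frac{K(1+m\delta^\ell)}k\right),\qquad\text{where }\pi(H):=\frac{(10+H^2)^{\ell/2}}{(10+H^2)^{\ell/2}+18^{\ell/2}}.$$

Let $\nu$ be the number of remaining steps at which $H=h$. Summing over the steps gives

$$\mathbf EY=T\pi(h+\delta)-\big(\pi(h+\delta)-\pi(h)\big)\mathbf E\nu+O\big(K(1+m\delta^\ell)\big).\tag{7}$$

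The derivative of $\pi$ is bounded away from zero on $[1,2]$, so $\pi(h+\delta)-\pi(h)=\Omega(\delta)$.

In $W'$, each step picks the trigger without a cap with probability $\Omega(K/k)$, as long as it is unchosen. Fix $K$ so large that this happens within the first $\lfloor k/4\rfloor$ remaining steps with probability at least $1/2$. Then $\mathbf E\nu\ge k/8$.

In $W$, the probability that some trigger of height $h$ is ever chosen is $O(Kq\delta^\ell)=O(K\epsilon_0)$. Fix $\epsilon_0\le1$ so that this is at most $1/16$. Then $\mathbf E\nu\le k/16$. Subtracting the two instances of (7) proves the lemma. ∎

### 4.2 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Set

$$\epsilon:=\min\left\{\epsilon_0,\frac13,\frac c{2C}\right\},\quad P:=\lfloor k^{1/(\ell+1)}\rfloor,\quad\delta:=\frac1P,\quad q:=\lfloor\epsilon P^\ell\rfloor.$$

We represent weights by repeated points, and first describe one *epoch*. Insert all readers and reference points. Then, for $p=1,\dots,P$, insert $q$ new switches of height $2-p\delta$, one after another. For each switch, all copies of the trigger arrive before all copies of the cap.

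Throughout the epoch, the number of switches satisfies $m\le Pq\le k/3$ and $m\delta^\ell\le\epsilon P\le\sqrt k$. Consider a switch other than the first one of its height. The inputs just before and just after the copies of its cap arrive form a pair $W',W$ as in Lemma 4.3. Since $P\le k/P$, the expected number of readers in the output changes by at least

$$\frac{ck}P-C(1+\epsilon P)\ge\frac{ck}{2P}-C=\Omega\left(\frac kP\right).$$

By (1), the algorithm makes $\Omega(k/P)$ expected changes during this interval. There are $P(q-1)$ such intervals, and they are disjoint. The epoch therefore costs $\Omega(qk)=\Omega(k^{2-1/(\ell+1)})$. For large $k$, it has at most $k^5$ points.

Now run epochs $r=0,1,\dots$ on the same locations, repeating each insertion of epoch $r$ exactly $k^{5r}$ times. Divide all weights during epoch $r$ by $k^{5r}$. The earlier epochs then contribute total weight at most two.

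Without this extra weight, the total sampling weight is $\Omega(k^2)$ at every step. So the extra weight changes each step by $O(k^{-2})$ in total variation distance. It changes the output by $O(1/k)$, and $\mathbf EY$ by $O(1)$. The same lower bound thus holds in every epoch.

The first $E$ epochs contain at most $2k^{5E}$ points, so $\Omega(\log n/\log k)$ complete epochs fit into $n\ge k^6$ insertions. We pad the sequence with copies of any of its points. ∎

*Proof of Theorem 4.2.* Take $m=q=\lfloor k/3\rfloor$ switches of height one, with $\delta:=(\epsilon_0/q)^{1/\ell}$. By Lemma 4.3 and (1), deleting any one cap moves the output by $\Omega(k^{1-1/\ell})-O(1)$ in earth mover's distance. Since $\ell>1$, this is $\Omega(k^{1-1/\ell})$. Summing over the $q$ caps and dividing by $n$ proves the claim. ∎

## 5 Conclusion

For all sufficiently large exponents and input sizes, the $O(k^2\log n)$ bound for maintaining $D^\ell$-sampling in random order is optimal up to a polylogarithmic factor in $k$. In adversarial order, maintaining the distribution costs polynomially more than $k$ for every fixed exponent.

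We have not obtained a superlinear lower bound for unweighted $k$-means++ in the random-order model, where $O(k\log n)$ changes may still suffice. By Theorem 3.1, a proof of such an upper bound would have to use that the exponent is small. It is also open whether the exponent $5/3$ is optimal for $k$-means++ in adversarial order, and what happens in fixed dimension.
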